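# Sharp Limits on the Gain from Sharing a Gaussian Matrix in Noisy Multi-Measurement Vector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-measurement vector (MMV) problems, $J$ jointly sparse signals are observed through independent Gaussian matrices (MMV-1) or through one shared Gaussian matrix (MMV-2). Zhu, Baron, and Krzakala found that both settings have the same minimum mean squared error (MMSE) for Bernoulli-Gaussian signals, and speculated that MMV-1 might be better for dependent signals. We determine how far apart the settings can be in the large system limit, for fixed $J\ge2$, Gaussian noise of variance $\Delta$, and i.i.d. super symbols with finite fourth moment. The measurement rates needed to reach a mean squared error $D$ below the signal variance satisfy
$$\frac1J\le\frac{R_1^*(D)}{R_2^*(D)}\le1+\frac{JD}{2\Delta}.$$
For exchangeable priors the upper bound becomes $1+D/\Delta$. All three constants are sharp.

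For exchangeable priors we also determine, up to its boundary, the region of MMSE pairs that can be approached at a given ratio of rates. At equal rates the shared matrix can be better by any factor, even with i.i.d. amplitudes on the common support. These extremal examples have rates tending to zero. Finally, for i.i.d. sub-Gaussian amplitudes, the two settings agree at all sparsity rates, measurement rates, and noise variances if and only if the amplitude distribution is symmetric.

## I. Introduction

Compressed sensing estimates a structured signal from few linear measurements. Its distributed version [2] treats several related signals together, and the MMV problem is the case of a common support. A basic design choice is whether each signal receives its own measurement matrix (MMV-1) or all signals share one matrix (MMV-2). Benefits of using different matrices are discussed in [3], [4].

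Zhu, Baron, and Krzakala [1] compared the two settings by replica analysis and obtained the same MMSE for the isotropic Bernoulli-Gaussian prior. Their Remark 1 attributes the equality to the entries of a super symbol being i.i.d., as they are given the support. It also speculates that MMV-1 might have the lower MMSE when the entries are not i.i.d.

The structural difference between the settings is known from state evolution. The effective noise has a full covariance matrix in MMV-2 and a diagonal one in MMV-1 [5], [6]. It is also known that a shared matrix lets the decoder cancel a common component by subtracting measurement vectors [7], an idea that goes back to Körner and Marton [8]. To our knowledge, the largest possible effect of this difference on the MMSE has not been determined.

Our contributions concern the large system limit for priors with finite fourth moment. First, we find the sharp range of the ratio between the rates that the two settings need for a target error. Independent matrices save at most a factor $J$, whereas the saving from a shared matrix can grow linearly with $D/\Delta$. Second, for exchangeable priors we find the exact tradeoff between the two MMSE's and the ratio of the rates. This disproves the speculation in [1] as a statement about general jointly sparse priors. Third, we characterize the exchangeable priors for which the settings are equivalent. Having i.i.d. amplitudes does not suffice.

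The main new tool is an exchange inequality that compares the global optimizers of two free energies, and so remains valid across phase transitions. We also use a matrix replica formula, which we do not claim as new. The scalar formula was proved in [9], [10], and Aubin et al. [11] treat shared matrices under additional hypotheses. We prove the version needed here, including convergence of the MMSE in both settings.

Section II gives the models, and Section III states the results. Sections IV and V contain the proofs, and Section VI concludes. The replica formula is proved in the Appendix.

**Notations:** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|\cdot\|$ for the associated norm, and $\preceq$ for the semidefinite order. The all-ones vector is $\mathbf 1$, and the standard basis vectors are $e_j$. A matrix is *invariant* if it is a linear combination of $I$ and $\mathbf{11}^T$. Mutual information is denoted by $\mathsf I$, and logarithms are natural.

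## II. Signal and Measurement Models

**Signal model:** Fix $J\ge2$. The signals $X^1,\dots,X^J$ are the columns of $X\in\mathbb R^{N\times J}$. The rows of $X$, called *super symbols*, are i.i.d. copies of $x\sim P$. The prior $P$ is known and has finite fourth moment throughout. Let $\sigma^2=\frac1J\operatorname{tr}\operatorname{Cov}(x)$.

**Definition 1 (Classes of priors).** The prior is *jointly sparse* with sparsity rate $\rho\in(0,1)$ if $x=0$ with probability $1-\rho$, and otherwise all entries of $x$ are nonzero. It has *i.i.d. amplitudes* if moreover $P=(1-\rho)\delta_0+\rho\nu^{\otimes J}$. It is *exchangeable* if permuting the entries of $x$ preserves its law.

**Measurement models:** We observe
$$y^j=F^jX^j+z^j,\qquad j=1,\dots,J.\tag{1}$$
Each known matrix $F^j\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and the noise entries are i.i.d. $\mathcal N(0,\Delta)$ with $\Delta>0$. Signals, matrices, and noise are independent.

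**Definition 2 (MMV-1 and MMV-2 [1]).** The matrices $F^j$ are independent in MMV-1 and equal in MMV-2.

**Definition 3 (Large system limit).** We let $N\to\infty$ with $M=\lfloor RN\rfloor$ and with $P,J,\Delta,R$ fixed. The MMSE per entry of $X$ in MMV-$k$, averaged over the matrices, is $\mathrm{mmse}_{k,N}(R)$.

Limits over priors are always taken after the large system limit.

## III. Comparison of the MMV Settings

### A. Free energy and an exchange inequality

For $S\succeq0$, let $y=S^{1/2}x+z$ with $z\sim\mathcal N(0,I)$, and put
$$\psi(S)=\mathsf I(x;y),\qquad \mathcal M(S)=\mathbb E\operatorname{Cov}(x\mid y).$$
We use the following standard facts [12], [13], which hold in any dimension and conditionally on side information. The function $\psi$ is concave and continuous. It is twice differentiable at $S\succ0$, with
$$\nabla\psi=\tfrac12\mathcal M,\qquad \frac{d^2}{dt^2}\psi(S+tI)\Big|_{t=0}=-\tfrac12\mathbb E\|\operatorname{Cov}(x\mid y)\|^2.\tag{2}$$
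The map $\mathcal M$ is continuous and non-increasing for $\preceq$, and $\mathcal M(S)\preceq S^{-1}$.

Let $\Pi_1$ set off-diagonal entries to zero, and let $\Pi_2$ be the identity map. For $E\succeq0$ define
$$H_k(E)=\tfrac12\log\det\Big(I+\frac{\Pi_kE}{\Delta}\Big),\qquad \Gamma(E)=\sup_{S\succeq0}\Big\{\psi(S)-\tfrac12\langle S,E\rangle\Big\}.$$
The *free energy* of MMV-$k$ is
$$\Phi_{k,R}(E)=\Gamma(E)+RH_k(E).\tag{3}$$
It has minimizers, because $\Gamma$ is nonnegative and lower semicontinuous and $H_k$ is coercive. Each $f\in\{\psi,H_1,H_2\}$ has a non-increasing gradient, so
$$f(E+A+B)-f(E+B)\le f(E+A)-f(E)\qquad(E,A,B\succeq0).\tag{4}$$

Let $\mathcal T_k=\{T\succ0:\Pi_kT=T\}$ and $\gamma(T)=\frac12[\Delta\operatorname{tr}T-\log\det(\Delta T)-J]$. Then
$$H_k(E)=\min_{T\in\mathcal T_k}\{\tfrac12\langle T,E\rangle+\gamma(T)\},\qquad \psi(S)=\min_{E\succeq0}\{\Gamma(E)+\tfrac12\langle S,E\rangle\}.$$
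The unique minimizers are $T=(\Delta I+\Pi_kE)^{-1}$ and, for $S\succ0$, $E=\mathcal M(S)$. Exchanging the two minima gives, for $\eta\ge0$,
$$i_k(R,\eta):=\min_{E\succeq0}\Big\{\Phi_{k,R}(E)+\frac\eta2\operatorname{tr}E\Big\}=\min_{T\in\mathcal T_k}\{\psi(\eta I+RT)+R\gamma(T)\}.\tag{5}$$
If $E$ minimizes $\Phi_{k,R}$, then $T=(\Delta I+\Pi_kE)^{-1}$ minimizes the last expression at $\eta=0$, and
$$E=\mathcal M\big(R(\Delta I+\Pi_kE)^{-1}\big).\tag{6}$$

**Lemma 1 (Exchange inequality).** *Let $E$ minimize $\Phi_{k,R}$ and let $E'$ minimize $\Phi_{k',R'}$. There is a matrix $A$ with $0\preceq A\preceq E'$ and $A\succeq E'-E$ such that*
$$R'[H_{k'}(E+A)-H_{k'}(E)]\le R'[H_{k'}(E')-H_{k'}(E'-A)]\le R[H_k(E+A)-H_k(E)].\tag{7}$$
*If $P$ is exchangeable and $E,E'$ are invariant, then $A$ can be chosen invariant.*

The proof appears in Section IV. Taking $k'=k$ and $R'>R$ forces $A=0$, and hence $E'\preceq E$. As $R'\downarrow R$, the minimizers therefore increase to a *least* minimizer of $\Phi_{k,R}$, which we call $E_k(R)$.

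This matrix is non-increasing and right-continuous in $R$. Being the least minimizer, it is preserved by every signed permutation of coordinates that preserves $P$. In particular, it is invariant for exchangeable priors. Define
$$D_k(R)=\tfrac1J\operatorname{tr}E_k(R),\qquad R_k^*(D)=\inf\{R>0:D_k(R)\le D\}.$$
By (6), $R_k^*(D)$ is positive and finite for $0<D<\sigma^2$.

**Proposition 1 (Replica formula).** *In MMV-$k$, the mutual information between $X$ and the measurements, given the matrices and divided by $N$, converges to $i_k(R,0)$. Moreover,*
$$D_k(R)\le\liminf_N\mathrm{mmse}_{k,N}(R)\le\limsup_N\mathrm{mmse}_{k,N}(R)\le D_k(R-).\tag{8}$$

Thus $D_k(R)$ is the limiting MMSE at all but countably many rates, and $R_k^*(D)$ is the rate needed for error $D$.

### B. Sharp limits on the gain

**Theorem 1 (Measurement rates).** *For every prior with finite fourth moment and every $0<D<\sigma^2$,*
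$$\frac1J\le\frac{R_1^*(D)}{R_2^*(D)}\le1+\frac{JD}{2\Delta}.\tag{9}$$
*For exchangeable priors, the upper bound can be replaced by $1+D/\Delta$.*

*For every $J,\Delta,D,\rho$, each of these three constants is approached by finitely supported jointly sparse priors of sparsity rate $\rho$. For the constants $1/J$ and $1+D/\Delta$, the priors can be exchangeable. Among priors of sparsity rate $\rho$ with two-valued i.i.d. amplitudes, the supremum of the ratio is at least $(1-1/J)(1+D/\Delta)$.*

For example, take $J=3$, $\Delta=-35$ dB, and $D=-15$ dB. Independent matrices can save a factor of at most 3. The supremum of the saving from a shared matrix is 151, and it exceeds 67 for i.i.d. amplitudes.

To compare different error levels, define
$$\Omega(d_1,d_2)=\begin{cases}\log\dfrac{1+Jd_1}{1+Jd_2},& d_1\le d_2,\\[2mm] (J-1)\log\Big(1+\dfrac{J(d_1-d_2)}{J-1}\Big),& d_2\le d_1\le Jd_2,\\[2mm] \log\dfrac{(1+d_1)^J}{1+Jd_2},& d_1\ge Jd_2.\end{cases}$$

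**Theorem 2 (Performance region).** *Let $P$ be exchangeable, let $R_1,R_2>0$, and put $d_k=D_k(R_k)/\Delta$. Then*
$$\frac{R_1}{R_2}\,J\log\frac{1+d_1}{1+d_2}\le\Omega(d_1,d_2).\tag{10}$$
*Conversely, fix $J,\Delta,\rho$ and positive values of $R_1/R_2,d_1,d_2$ that satisfy (10) strictly. There is a sequence of finitely supported, exchangeable, jointly sparse priors of sparsity rate $\rho$, with rates $R_1,R_2\to0$ in the prescribed ratio, along which $D_k(R_k)/\Delta\to d_k$ for $k=1,2$.*

**Corollary 1 (Equal rates).** *Fix $J,\Delta,\rho$ and distinct positive numbers $a_1,a_2$. There is a sequence of such priors, with a common rate $R\to0$, along which $(D_1(R),D_2(R))\to(a_1,a_2)$. If $a_1>a_2$, the amplitudes can be i.i.d. and two-valued.*

**Remark 1:** Hadamard's inequality gives $H_2\le H_1$. By Proposition 1, the shared matrix never provides more mutual information per super symbol in the limit. Corollary 1 shows that its MMSE can nevertheless be smaller by any factor.

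**Two-scale signals:** The examples superimpose rare spikes on a weak common background. Fix $v\in\mathbb R^J$ with nonzero entries and a finite set $\mathcal U\subset\mathbb R^J\setminus\{0\}$. Assume one of the following:

- (a) $\mathcal U$ contains a single vector.
- (b) $v$ is a multiple of $\mathbf 1$, and $\mathcal U$ is an orbit under coordinate permutations.

Let $P_p$ be the law of $x=bv+\xi$, where
$$(b,\xi)=\begin{cases}(0,0)&\text{with probability }1-\rho,\\ (1,0)&\text{with probability }\rho-p,\\ (1,u/\sqrt p)&\text{with probability }p/|\mathcal U|,\text{ for each }u\in\mathcal U.\end{cases}$$
For small $p$, this prior is jointly sparse with sparsity rate $\rho$. Put
$$L=\rho(1-\rho)vv^T,\qquad A=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}uu^T,\qquad g_k=H_k(L+A)-H_k(L).$$

**Lemma 2.** *Let $p\to0$ and $R/(p\log(1/p))\to r\in(0,\infty)$. Under $P_p$,*
$$E_k(R)\to L+A\quad\text{if }rg_k<1,\qquad E_k(R)\to L\quad\text{if }rg_k>1.$$
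*In case (b), the same holds for exchangeable priors that lie within total variation distance $o(p)$ of $P_p$ and are supported in a ball of radius $O(p^{-1/2})$.*

The spikes undergo an all-or-nothing transition, as in [14], while the background acts as interference. A shared matrix confines this interference to one direction of $\mathbb R^J$. Independent matrices spread it over all directions. Since Lemma 2 prescribes the rates only asymptotically, all our examples can avoid the jumps in (8).

### C. When the settings are equivalent

For an exchangeable prior, let $c(s)$ be the common off-diagonal entry of $\mathcal M(sI)$.

**Theorem 3 (Equivalence).** *Let $P$ be exchangeable. For every $s>0$, with $R=s\Delta$,*
$$\lim_{\Delta\to\infty}\Delta\,[D_1(R)-D_2(R)]=(J-1)\,s\,c(s)c'(s).\tag{11}$$
*The equality $D_1=D_2$ holds for all $(R,\Delta)$ if and only if $c\equiv0$. If $c\not\equiv0$, then $D_1<D_2$ for some $\Delta$ and an interval of rates. If in addition the entries of $x$ are uncorrelated, then also $D_2<D_1$ for some $\Delta$ and an interval of rates.*

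**Corollary 2 (I.i.d. amplitudes).** *Let the amplitudes be i.i.d. with a sub-Gaussian law $\nu$.*

1. *If $\nu$ is symmetric about zero, then $D_1=D_2$ for all $\rho,R,\Delta$.*
2. *If $\nu$ has nonzero mean, then for every $\rho$, MMV-1 is strictly better at some $(R,\Delta)$.*
3. *If $\nu$ has zero mean and is not symmetric, then for all but countably many $\rho$, each setting is strictly better than the other at some $(R,\Delta)$.*

The equality found in [1] is the Gaussian case of item 1.

## IV. Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The argument is a semidefinite analogue of monotone comparison for submodular minimization [15]. The semidefinite order is not a lattice, so we obtain a substitute for the meet of $E$ and $E'$ by duality. We claim that there is $L$ with $0\preceq L\preceq E$, $L\preceq E'$, and
$$\Gamma(L)+\Gamma(E+E'-L)\le\Gamma(E)+\Gamma(E').\tag{12}$$

Define $\Gamma_n$ on all symmetric matrices by restricting the supremum in $\Gamma$ to $0\preceq S\preceq nI$. Let $\mathcal L$ be the set of symmetric $L$ with $L\preceq E$ and $L\preceq E'$. For $0\preceq S,T\preceq nI$, put
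$$f(L;S,T)=\psi(S)+\psi(T)-\tfrac12\langle S,E+E'-L\rangle-\tfrac12\langle T,L\rangle.$$
This function is affine in $L$, and continuous and concave in $(S,T)$ on a compact convex set. Sion's minimax theorem gives
$$\inf_{L\in\mathcal L}[\Gamma_n(L)+\Gamma_n(E+E'-L)]=\max_{S,T}\inf_{L\in\mathcal L}f(L;S,T).$$

The inner infimum is $-\infty$ unless $T\succeq S$. Suppose that $T\succeq S$. Since $L=-I$ is strictly feasible, semidefinite programming duality provides $B,B'\succeq0$ with
$$B+B'=T-S,\qquad \sup_{L\in\mathcal L}\langle T-S,L\rangle=\langle B,E\rangle+\langle B',E'\rangle.$$
By (4),
$$\begin{aligned}\inf_{L\in\mathcal L}f&=\psi(S)+\psi(S+B+B')-\tfrac12\langle S+B,E\rangle-\tfrac12\langle S+B',E'\rangle\\ &\le\psi(S+B)+\psi(S+B')-\tfrac12\langle S+B,E\rangle-\tfrac12\langle S+B',E'\rangle\\ &\le\Gamma(E)+\Gamma(E').\end{aligned}$$

Choose $L_n\in\mathcal L$ with $\Gamma_n(L_n)+\Gamma_n(E+E'-L_n)\le\Gamma(E)+\Gamma(E')+1/n$. We have $\Gamma_n\ge0$ and $\Gamma_n(L)\ge-\frac n2\lambda_{\min}(L)$. Hence $-O(1/n)I\preceq L_n\preceq E$, and a subsequence converges to some $L\succeq0$ in $\mathcal L$. Each $\Gamma_m$ is continuous and is at most $\Gamma_n$ for $n\ge m$. Letting $n\to\infty$ and then $m\to\infty$ proves (12). In the invariant case, we may average $L$ over permutations, because $\Gamma$ is convex and permutation symmetric.

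Set $A=E'-L$. Minimality of $E'$, inequality (12), and minimality of $E$ give in turn
$$R'[H_{k'}(E')-H_{k'}(L)]\le\Gamma(L)-\Gamma(E')\le\Gamma(E)-\Gamma(E+A)\le R[H_k(E+A)-H_k(E)].$$
This is the second inequality in (7). The first follows from (4) and $L\preceq E$. ∎

### B. Proof of Lemma 2

Put $\ell=\log(1/p)$ and $\epsilon=p\ell$. Call every $T\succ0$ *admissible* in case (a), and every invariant $T\succ0$ admissible in case (b). For admissible $T$, all $u\in\mathcal U$ satisfy $\frac12u^TTu=\theta$, where $\theta=\frac12\langle T,A\rangle$.

**The single super symbol channel:** We show that if $T_p\to T$, with $T$ admissible and $\theta\ne1$, then
$$\mathcal M(\epsilon T_p)\to\begin{cases}L+A,&\theta<1,\\ L,&\theta>1.\end{cases}\tag{13}$$
Given $x$, the output $y$ has mean $o(1)$ when $\xi=0$. When $\xi=u/\sqrt p$, its mean is $m_u=\sqrt\ell\,(T^{1/2}u+o(1))$, and $\|m_u\|^2\sim2\theta\ell$. Both conditional laws of $y$ given $b$ tend to $\mathcal N(0,I)$ in total variation. Thus $\mathbb E[b\mid y]\to\rho$ in $L^2$.

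Suppose that $\theta<1$. Comparing with the atom at zero, the posterior probability $\pi_u$ of spike $u$ satisfies
$$\pi_u\le\frac p{1-\rho}\exp\big(\langle m_u,y\rangle-\tfrac12\|m_u\|^2\big).$$
Conditionally on that spike, the right side tends to zero in probability. Therefore $\mathbb E\pi_u^2=\frac p{|\mathcal U|}\mathbb E[\pi_u\mid\xi=u/\sqrt p]=o(p)$, and $\mathbb E[\xi\mid y]\to0$ in $L^2$. The estimation error is $(b-\rho)v+\xi$ up to $o(1)$ in $L^2$, so its covariance tends to $L+A$.

Suppose that $\theta>1$, and choose $\theta'\in(1,\theta)$. Estimate $\xi$ by zero if $\|y\|^2\le2\theta'\ell$, and otherwise by the spike whose mean $m_u$ is closest to $y$. A false alarm has probability at most $p^{\theta'-o(1)}=o(p)$. Given a spike, an error has probability $o(1)$. Every error costs $O(1/p)$, so the MMSE of $\xi$ tends to zero. The remaining error $(b-\rho)v$ has covariance $L$. This proves (13).

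A perturbation of the prior as in the lemma changes $\mathcal M$ by $o(1)$, uniformly in its argument, because the relevant squared losses are $O(1/p)$. Hence (13) also holds for the perturbed priors. In all cases $\mathcal M$ is uniformly bounded.

**Minimizing the free energy:** Integrating (13) along rays gives
$$\psi(\epsilon T_p)/\epsilon\to\tfrac12\langle T,L\rangle+\min\{\theta,1\}.$$
Consequently, uniformly on compact sets of admissible $T\in\mathcal T_k$,
$$\frac{\psi(RT)+R\gamma(T)}\epsilon\to\min\Big\{r\big[\tfrac12\langle T,L+A\rangle+\gamma(T)\big],\ 1+r\big[\tfrac12\langle T,L\rangle+\gamma(T)\big]\Big\}.$$
The two branches have minima $rH_k(L+A)$ and $1+rH_k(L)$, each attained at a unique admissible point. If $rg_k\ne1$, the limit has a unique minimizer $T^*$, and one branch is strictly smaller there. Thus $\frac r2\langle T^*,A\rangle-1$ has the sign of $rg_k-1$.

The minimizers $(\Delta I+\Pi_kE_k(R))^{-1}$ lie in a compact set of admissible matrices, so they converge to $T^*$. Equations (6) and (13) finish the proof. ∎

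## V. Proofs of the Comparison Theorems

### A. Proof of Theorem 1

**Lower bound:** Split a shared matrix with $JM$ rows into $J$ blocks, and keep only the measurements of signal $j$ made by block $j$. This is MMV-1 with $M$ rows. Hence $R_2^*(D)\le JR_1^*(D)$.

**Upper bounds:** We first show that every $E\succeq0$ satisfies
$$\Pi_1E-E\preceq\tfrac12(\operatorname{tr}E)I.\tag{14}$$
By linearity it suffices to take $E=ww^T$. For a unit vector $q$, let $a_+$ and $a_-$ be the sums of the positive and negative parts of the numbers $w_jq_j$. Then
$$q^T(\Pi_1E-E)q\le a_+^2+a_-^2-(a_+-a_-)^2\le\tfrac12(a_++a_-)^2\le\tfrac12\|w\|^2.$$

Take $R_2>R_2^*(D)$, $E=E_2(R_2)$, and $B=\Delta I+E$. Since $\operatorname{tr}E\le JD$, (14) gives $\Pi_1B\preceq\kappa B$ with $\kappa=1+JD/(2\Delta)$. For exchangeable priors, $\Pi_1B\preceq(\Delta+D)I$, so we may take $\kappa=1+D/\Delta$.

For every $A\succeq0$, Hadamard's inequality and $\kappa\ge1$ give
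$$\begin{aligned}H_2(E+A)-H_2(E)&\le\tfrac12\log\det\big(I+\kappa(\Pi_1B)^{-1}A\big)\\ &\le\tfrac12\sum_j\log(1+\kappa A_{jj}/B_{jj})\\ &\le\kappa[H_1(E+A)-H_1(E)].\end{aligned}$$
If $R_1>\kappa R_2$, Lemma 1 with $E'=E_1(R_1)$ forces $A=0$. Thus $E_1(R_1)\preceq E_2(R_2)$, which proves both upper bounds.

**Sharpness:** If $\operatorname{tr}L<JD<\operatorname{tr}(L+A)$, Lemma 2 gives $R_k^*(D)\sim p\log(1/p)/g_k$. The ratio in (9) then tends to $g_2/g_1$.

Take $L=(1-t^2)L_0$ and $A=tA_0$ with $\operatorname{tr}L_0=JD$. The trace condition holds for small $t>0$, and
$$\lim_{t\downarrow0}\frac{g_2}{g_1}=\frac{\langle(\Delta I+L_0)^{-1},A_0\rangle}{\langle(\Delta I+\Pi_1L_0)^{-1},A_0\rangle}.\tag{15}$$
We make three choices, specifying $\mathcal U$ up to scale.

1. Let $\mathcal U=\{e_1-e_2\}$, and let the direction of $v$ approach $e_1+e_2$. Then (15) approaches $1+JD/(2\Delta)$.
2. Let $L_0=D\mathbf{11}^T$, and let $\mathcal U$ be the orbit of $e_1-e_2$. Then (15) equals $1+D/\Delta$.
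3. Let $L_0=D\mathbf{11}^T$ and $\mathcal U=\{e_1,\dots,e_J\}$. Then (15) equals $\frac{\Delta+D}J\big(\frac{J-1}\Delta+\frac1{\Delta+JD}\big)$, which exceeds $(1-1/J)(1+D/\Delta)$.

The third choice can be realized with i.i.d. amplitudes. For $v=\alpha\mathbf 1$ and $\mathcal U=\{\beta e_1,\dots,\beta e_J\}$ with $\alpha,\beta>0$, take
$$\nu=\Big(1-\frac p{\rho J}\Big)\delta_\alpha+\frac p{\rho J}\,\delta_{\alpha+\beta/\sqrt p}.\tag{16}$$
The resulting prior is within total variation distance $O(p^2)$ of $P_p$, so Lemma 2 applies, with $A=(\beta^2/J)I$.

Finally, take $L=\frac D2\mathbf{11}^T$ and $\mathcal U=\{t\mathbf 1\}$. As $t\to\infty$, we have $g_2\sim\log t$ and $g_1\sim J\log t$. The ratio tends to $1/J$. ∎

### B. Proof of Theorem 2 and Corollary 1

Rescale so that $\Delta=1$, and write $E_k=E_k(R_k)$. The case $d_1=d_2$ of (10) is trivial.

**The case $d_1>d_2$:** Apply Lemma 1 with $E=E_2$ and $E'=E_1$. The invariant matrix $A$ has diagonal entries $a\ge d_1-d_2$ and commutes with $E_2$. Denote their paired eigenvalues by $\alpha_j$ and $\lambda_j$, respectively. Then
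$$\frac{R_1}{R_2}J\log\frac{1+d_2+a}{1+d_2}\le\sum_j\log\Big(1+\frac{\alpha_j}{1+\lambda_j}\Big).$$
The sum is convex in $\lambda$. On the simplex $\sum_j\lambda_j=Jd_2$ it is therefore maximized at a vertex, say $(Jd_2,0,\dots,0)$.

Maximizing next over $\alpha\ge0$ with $\sum_j\alpha_j=Ja$ is a water-filling problem. For $a\le(J-1)d_2$, the optimum divides $Ja$ equally among the last $J-1$ coordinates. For larger $a$, it makes all $\lambda_j+\alpha_j$ equal. The maximum is $\Omega(d_2+a,d_2)$.

This proves (10) with $d_2+a\ge d_1$ in place of $d_1$. For $t>d_2$,
$$\frac{\partial_t\Omega(t,d_2)}{\partial_t[J\log(1+t)]}=\max\Big\{1,\ \frac{1+t}{1+J(t-d_2)/(J-1)}\Big\}\tag{17}$$
is non-increasing. Hence $\Omega(t,d_2)/\log\frac{1+t}{1+d_2}$ is non-increasing, and (10) follows.

**The case $d_1<d_2$:** Apply Lemma 1 with $E=E_1$ and $E'=E_2$. Now the diagonal entries of $A$ satisfy $d_2-d_1\le a\le d_2$. Since $(I+B)^{-1}\succeq I/(1+\operatorname{tr}B)$ for $B\succeq0$,
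$$2[H_2(E_2)-H_2(E_2-A)]=\int_0^1\langle(I+E_2-tA)^{-1},A\rangle\,dt\ge\log\frac{1+Jd_2}{1+J(d_2-a)}.$$
The second inequality in (7) gives
$$R_2\log\frac{1+Jd_2}{1+J(d_2-a)}\le R_1J\log\frac{1+d_1+a}{1+d_1}.$$
The left side is convex in $a$, the right side is concave, and both vanish at zero. The inequality therefore also holds at $d_2-d_1\in[0,a]$, which is (10).

**Attainability:** Every nonzero invariant $A\succeq0$ arises in Lemma 2 from the orbit of a vector $\alpha\mathbf 1+\beta(e_1-e_2)$.

If $d_1>d_2$, take $L=d_2\mathbf{11}^T$, and let $A$ be the water-filling matrix of trace $J(d_1-d_2)$ for $L$. It is invariant, and
$$2g_1=J\log\frac{1+d_1}{1+d_2},\qquad 2g_2=\Omega(d_1,d_2).$$
Strictness in (10) lets us choose $r_1,r_2$ in the prescribed ratio with $r_1g_1<1<r_2g_2$. At the rates $R_k=r_kp\log(1/p)$, Lemma 2 gives $E_1\to L+A$ and $E_2\to L$.

If $d_1<d_2$, take $L=d_1\mathbf{11}^T$ and $A=(d_2-d_1)\mathbf{11}^T$. Both expressions for $2g_k$ change sign, so we can arrange $r_2g_2<1<r_1g_1$. Then $E_1\to L$ and $E_2\to L+A$. This proves Theorem 2.

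**Equal rates:** The quotient of derivatives in (17) is at least one for $t>d_2$, and exceeds one near $d_2$. For $0<t<d_2$ it equals $(1+t)/(1+Jt)<1$. Thus (10) is strict whenever $R_1=R_2$ and $d_1,d_2$ are positive and distinct.

For the last assertion of Corollary 1, use (16) with $L=d_2\mathbf{11}^T$ and $A=aI$, where $a=d_1-d_2>0$. Strict convexity of $\lambda\mapsto\log(1+a/(1+\lambda))$ gives
$$2g_2=(J-1)\log(1+a)+\log\Big(1+\frac a{1+Jd_2}\Big)>J\log\Big(1+\frac a{1+d_2}\Big)=2g_1.$$
Apply Lemma 2 with $1/g_2<r<1/g_1$. ∎

### C. Proof of Theorem 3 and Corollary 2

**The expansion:** By (6), $E_k=\mathcal M(S_k)$, where
$$S_k=s(I+\Pi_kE_k/\Delta)^{-1}=sI-\frac s\Delta\Pi_k\mathcal M(sI)+o(1/\Delta).$$
Thus $\Delta(S_1-S_2)\to sc(s)(\mathbf{11}^T-I)$. The derivative of $\mathcal M=2\nabla\psi$ is self-adjoint, so
$$\Delta\operatorname{tr}(E_1-E_2)\to sc(s)\Big\langle\mathbf{11}^T-I,\frac d{ds}\mathcal M(sI)\Big\rangle=J(J-1)sc(s)c'(s).$$
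This is (11).

We have $c(s)\to0$ as $s\to\infty$. If $c\not\equiv0$, then $(c^2)'$ is negative somewhere. If also $c(0)=0$, it is positive somewhere. Equation (11) gives the strict inequalities, and right-continuity extends them to intervals of rates.

**The case $c\equiv0$:** We reduce (5) to scalar matrices; a related reduction for matrix factorization appears in [16]. Write $\mathcal M(tI)=m(t)I$. Given $S\succ0$ with eigenvalues $s_j$, obtain $S_t$ by replacing each $s_j$ by $\min(s_j,t)$. Then $\mathcal M(S_t)\succeq m(t)I$. Integrating (2) along this increasing path gives
$$\psi(S)\ge\tfrac12\sum_j\int_0^{s_j}m(t)\,dt=\frac1J\sum_j\psi(s_jI).$$
The same relation holds with equality for $\gamma$. Hence the last minimum in (5), at $\eta=0$, is attained at a scalar matrix, and $i_1(R,0)=i_2(R,0)$.

Since $\Phi_{2,R}\le\Phi_{1,R}$, the matrix $E_1(R)$ also minimizes $\Phi_{2,R}$. Therefore $E_2(R)\preceq E_1(R)\preceq E_2(R')$ for all $R'<R$. Right-continuity gives $E_1=E_2$, which completes Theorem 3.

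**I.i.d. amplitudes:** Let $\mu_n$ be the moments of $\nu$. If $\nu$ is symmetric, changing the sign of one coordinate shows that $c\equiv0$. If $\mu_1\ne0$, then $c(0)=\rho(1-\rho)\mu_1^2\ne0$.

In the remaining case $c(0)=0$, and we must show that $c\not\equiv0$. Let $a,a'$ be independent with law $\nu$. A sub-Gaussian law is determined by its moments, so some odd moment is nonzero. All even moments are positive. We can therefore fix an arbitrarily small $s>0$ with
$$\mathbb E[ae^{saa'}]=\sum_{n\ge0}\mu_n\mu_{n+1}s^n/n!\ne0.$$
For $z\sim\mathcal N(0,I)$, define
$$q_n(t)=\int a^ne^{\sqrt s\,at-sa^2/2}\,d\nu(a),\qquad Q=\prod_jq_0(z_j),\qquad Q_i=Q\,\frac{q_1(z_i)}{q_0(z_i)}.$$
For small $s$ each $Q_i$ is square integrable, because $\mathbb Eq_n(z_1)^2=\mathbb E[(aa')^ne^{saa'}]$. Since $\mathbb E[x_1x_2]=0$, Bayes' rule gives
$$c(s)=-\rho^2\,\mathbb E\frac{Q_1Q_2}{1-\rho+\rho Q}.$$
The expectation is analytic on the strip $0<\operatorname{Re}\rho<1$, where its denominator has real part at least $1-\operatorname{Re}\rho$. As $\rho\downarrow0$, it tends to
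$$(\mathbb Ee^{saa'})^{J-2}\,(\mathbb E[ae^{saa'}])^2>0.$$
It thus has at most countably many zeros, and Theorem 3 applies for every other $\rho$. ∎

## VI. Conclusion

For fixed $J$ and priors with finite fourth moment, we found the largest possible asymptotic difference between independent and shared Gaussian matrices. Sharing costs at most a factor $J$ in measurement rate and saves at most a factor $1+JD/(2\Delta)$, and both limits are sharp. Among i.i.d. sub-Gaussian amplitude distributions, the equivalence of [1] holds for all parameters exactly for the symmetric ones.

Our results concern the MMSE and make no claim about efficient algorithms. We have not determined the extremal behavior when the rates themselves, and not only their ratio, are prescribed. Nor have we decided whether the speculation in [1] holds for all correlated Bernoulli-Gaussian priors.

## Appendix: Proof of Proposition 1

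We combine the analysis of one added measurement from Reeves and Pfister [10] with an optimized Gaussian side channel, in the spirit of adaptive interpolation [17] and Hamilton–Jacobi methods [18].

Fix $k$. All information quantities are conditioned on the matrices. Write the $\mu$-th round of measurements as $y_\mu=\Lambda_\mu X+z_\mu\in\mathbb R^J$, where $(\Lambda_\mu X)_j=\sum_lF^j_{\mu l}X_{lj}$. For fixed $V,V'\in\mathbb R^{N\times J}$, the vectors $\Lambda_\mu V$ and $\Lambda_\mu V'$ are jointly Gaussian with cross-covariance $\Pi_k(V^TV'/N)$.

Let the data $\mathcal D$ consist of $m$ rounds and the side channel $XS^{1/2}+Z$, where $Z$ is standard Gaussian. Put
$$V=X-\mathbb E[X\mid\mathcal D],\qquad \psi_N(m,S)=\frac{\mathsf I(X;\mathcal D)}N,\qquad E_N(m,S)=\frac{\mathbb E[V^TV]}N.$$
Then $\psi_N$ is concave in $S$ with gradient $E_N/2$, and $E_N\preceq\operatorname{Cov}(x)$. Also $\psi_N(0,S)=\psi(S)$. For a fresh round $(\Lambda,z)$, the Gaussian bound on differential entropy $h$ gives
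$$\delta_N(m,S):=N[\psi_N(m+1,S)-\psi_N(m,S)]=h(\Lambda V+z\mid\mathcal D,\Lambda)-h(z)\le H_k(E_N(m,S)).\tag{18}$$
The increment $\delta_N$ is non-increasing in $m$, because conditioning reduces the entropy of a fresh measurement.

**Concentration of information:** For $m=O(N)$ and bounded $S$, the information density $\imath(X;\mathcal D)$ has variance $O(N)$.

To see this, apply the Efron–Stein inequality to two kinds of independent blocks. The first kind is a noise vector $z_\mu$. The second consists of a super symbol $x_l$, the $l$-th columns of the matrices, and the $l$-th row of $Z$. The density $\imath(X;\mathcal D\setminus y_\mu)$ does not depend on block $\mu$, and $\imath(X_{-l};\mathcal D\mid x_l)$ does not depend on block $l$. By the chain rule, the variance is at most
$$\sum_\mu\mathbb E\,\imath(X;y_\mu\mid\mathcal D\setminus y_\mu)^2+\sum_l\mathbb E\,\imath(x_l;\mathcal D)^2.$$

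Every information density satisfies $\Pr(\imath\le-t)\le e^{-t}$, so only the positive parts need bounds. By Jensen's inequality, the first density is at most the average of $\|y_\mu-\Lambda_\mu X'\|^2/(2\Delta)$ over a posterior sample $X'$ given $\mathcal D\setminus y_\mu$. Its second moment is $O(1)$, since $X'$ has the law of $X$ and is independent of $\Lambda_\mu$.

For the second density, write
$$\imath(x_l;\mathcal D)=\imath(x_l;\mathcal D\mid X_{-l})-\imath(x_l;X_{-l}\mid\mathcal D).$$
The last term is controlled by the same tail bound. Given $X_{-l}$, the data reduce to $Bx_l+\zeta$, where $\zeta$ is standard Gaussian and $B^TB=S+\Delta^{-1}\operatorname{diag}_j(\|F^j_{\cdot l}\|^2)$. Jensen's inequality bounds the first term by the average of $\frac12\|B(x_l-x')\|^2+\langle\zeta,B(x_l-x')\rangle$ over $x'\sim P$. This also has second moment $O(1)$, which proves the variance bound.

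**Lemma 3.** *Suppose that, along a sequence $N\to\infty$, $m=O(N)$, $S\succ0$ is bounded, and for a constant $K$,*
$$\psi_N(m,S+T)\ge\psi_N(m,S)+\tfrac12\langle T,E_N(m,S)\rangle-K\|T\|^2\quad\text{for all }T\in\mathcal T_k.\tag{19}$$
*Then $\delta_N(m,S)=H_k(E_N(m,S))-o(1)$.*

*Proof.* Let $\Sigma$ be the $NJ\times NJ$ posterior covariance of $X$. Taking $T=tI$ in (19) and using (2) gives $\mathbb E\|\Sigma\|^2=O(N)$. If $V'$ is an independent copy of $V$ given $\mathcal D$, then
$$\mathbb E\|V^TV'/N\|^2\le J\,\mathbb E\|\Sigma\|^2/N^2\to0.\tag{20}$$

Next fix $T\in\mathcal T_k$, and add the observations $uXT^{1/2}+W_u$ for $0\le u\le t\le1$, where $W$ is a standard Brownian motion. This is equivalent to replacing $S$ by $S+tT$. Let $V_u$ be the estimation error at time $u$. By Girsanov's theorem, in the pointwise form of [19], the information density increases by
$$\int_0^t\langle V_uT^{1/2},dW_u\rangle+\frac12\int_0^t\|V_uT^{1/2}\|^2du.$$
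This increment has variance $O(N)$ by the preceding step. So does the stochastic integral, by the Itô isometry. Orthogonality of conditional expectations and (19) give
$$\frac1N\int_0^t\mathbb E\|(V-V_u)T^{1/2}\|^2du=\int_0^t\langle T,E_N(m,S)-E_N(m,S+uT)\rangle\,du\le2Kt^2\|T\|^2.$$
By Cauchy–Schwarz, replacing $V_u$ by $V$ in the ordinary integral costs $O(Nt^{3/2})$ in $L^1$. Hence
$$\mathbb E\big|\langle T,V^TV/N-E_N\rangle\big|=O\big(\sqrt t+1/(t\sqrt N)\big).$$
Taking $t=N^{-1/3}$ shows that $\Pi_k(V^TV/N-E_N)\to0$ in probability.

Pass to any subsequence on which $E_N\to E$. Together with (20), the last limit shows that $(\Lambda V,\Lambda V')$ converges in law to two independent $\mathcal N(0,\Pi_kE)$ vectors. Let $\phi$ be the density of $z$, let $f_N$ be the density of $\Lambda V+z$ given $(\mathcal D,\Lambda)$, and let $f$ be the density of $\mathcal N(0,\Delta I+\Pi_kE)$. For every $y$,
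$$\mathbb Ef_N(y)=\mathbb E\phi(y-\Lambda V)\to f(y),\qquad \mathbb Ef_N(y)^2=\mathbb E[\phi(y-\Lambda V)\phi(y-\Lambda V')]\to f(y)^2.$$
Thus $f_N(y)\to f(y)$ in probability. Fatou's lemma, applied to the nonnegative functions $f_N\log(\phi(0)/f_N)$, gives $\liminf\delta_N\ge H_k(E)$. With (18), this proves the lemma. ∎

We now show that $\psi_N(M,\eta I)\to i_k(R,\eta)$ for every $\eta\ge0$. Let $r_m=(M-m)/N$, and fix a small $\tau>0$.

**Upper bound on the information:** Fix $T\in\mathcal T_k$. Put $S_m(\theta)=\eta I+(r_m+\theta)T$ and $a_m(\theta)=\frac12\langle T,E_N(m,S_m(\theta))\rangle$. By (18), the variational formula for $H_k$, and concavity,
$$\psi_N(m+1,S_{m+1}(\theta))-\psi_N(m,S_m(\theta))\le\frac{\gamma(T)+a_m(\theta-1/N)-a_m(\theta)}N.$$
The functions $a_m$ are uniformly bounded, so the difference in the numerator averages to $O(1/(N\tau))$ over $\theta\in[0,\tau]$. Averaging and summing over $m<M$ gives
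$$\psi_N(M,\eta I)\le\psi(\eta I+(r_0+\tau)T)+r_0\gamma(T)+O(1/(N\tau)).$$
Let $N\to\infty$, then $\tau\to0$, and minimize over $T$.

**Lower bound on the information:** For $m<M$, define
$$G(m)=\min_{T\in\mathcal T_k}\{\psi_N(m,\eta I+r_mT)+r_m\gamma(T)\}.$$
Let $T_m$ be a minimizer and $S_m=\eta I+r_mT_m$. Stationarity gives $T_m=(\Delta I+\Pi_kE_N(m,S_m))^{-1}$, so $T_m$ lies in a fixed compact subset of $\mathcal T_k$. Compare $T_m$ with $T_m+T/r_m$ and expand $\gamma$ to second order. This yields (19) at $(m,S_m)$ with $K=O(1/r_m)$. Lemma 3 therefore applies uniformly over all $m$ with $r_m\ge\tau$.

Use $r_mT_m/r_{m-1}$ as a candidate in $G(m-1)$. The function $r\mapsto r\gamma(r_mT_m/r)$ has derivative $H_k(E_N(m,S_m))$ at $r_m$, and second derivative $J/(2r)$. Since $\delta_N(m-1,S_m)\ge\delta_N(m,S_m)$,
$$N[G(m-1)-G(m)]\le H_k(E_N(m,S_m))-\delta_N(m,S_m)+O(1/(N\tau))=o(1).$$
Sum up to the last $m$ with $r_m\ge\tau$. At that $m$, use the candidate $T=I/\Delta$, for which $\gamma(T)=0$. We obtain
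$$G(0)\le\psi_N(M,\eta I)+O(\tau)+o(1).$$
Since $G(0)=i_k(M/N,\eta)\to i_k(R,\eta)$, the information formula follows.

**Lower bound on the MMSE:** For $\eta>0$, let $E^\eta$ attain the first minimum in (5). Concavity gives
$$\frac\eta2\operatorname{tr}E_N(M,0)\ge\psi_N(M,\eta I)-\psi_N(M,0)\to i_k(R,\eta)-i_k(R,0)\ge\frac\eta2\operatorname{tr}E^\eta.$$
As $\eta\to0$, the matrices $E^\eta$ stay bounded. Every limit point minimizes $\Phi_{k,R}$, and so dominates $E_k(R)$. This proves the first inequality in (8).

**Upper bound on the MMSE:** Fix $R'<R$ and $M'=\lfloor R'N\rfloor$. Let $U$ be the output of the side channel with $S=\eta I$. Since $\mathsf I(U;X)=O(\eta N)$, the chain rule provides $m\in[M',M)$ with
$$\mathsf I(U;y_{m+1}\mid y_1,\dots,y_m)=O\big(\eta/(R-R')\big).$$
For probability densities $f$ and $g$, Cauchy–Schwarz gives
$$\Big\|\int y\,(f-g)\Big\|^2\le2\int\|y\|^2(f+g)\cdot\int(\sqrt f-\sqrt g)^2.$$
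The last integral is at most $\min\{2,\mathrm{KL}(f\|g)\}\le\sqrt{2\,\mathrm{KL}(f\|g)}$.

Apply this to the conditional densities of $y_{m+1}$ with and without $U$, and take expectations. The left side becomes $\operatorname{tr}[E_N(m,0)-E_N(m,\eta I)]$. The right side is $O(\sqrt{\eta/(R-R')})$, by Cauchy–Schwarz and the bounded fourth moment of $y_{m+1}$. Monotonicity in $m$ then gives
$$\operatorname{tr}E_N(M,0)\le\operatorname{tr}E_N(M',\eta I)+O\big(\sqrt{\eta/(R-R')}\big).$$
Finally, concavity and (5) give
$$\frac\eta2\operatorname{tr}E_N(M',\eta I)\le\psi_N(M',\eta I)-\psi_N(M',0)\to i_k(R',\eta)-i_k(R',0)\le\frac\eta2\operatorname{tr}E_k(R').$$
Letting $N\to\infty$, $\eta\to0$, and $R'\uparrow R$, in that order, proves the last inequality in (8). ∎
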